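\documentclass[conference]{IEEEtran}
\usepackage{mathtools}
\usepackage{amsthm, amssymb}
\usepackage[noadjust]{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{A Short Proof of the Brunero--Elia Tradeoff for Combinatorial Multi-Access Caching With Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brunero and Elia determined the optimal worst-case load of multi-access coded caching with combinatorial topology, assuming uncoded placement and at least as many files as users. Their converse uses an index coding bound, an acyclicity lemma, an enumeration of demands and permutations, and a convexity lemma. We give a short, self-contained proof of the same theorem for every memory size. It rests on one function, the number of users whose caches all come before a given set of caches. This function bounds the load by the pigeonhole principle, its averages are given by a bijection, and they form a convex sequence by inclusion-exclusion. No graph, entropy inequality or factorial computation is needed.
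\end{abstract}

\section{Introduction}

In coded caching, due to Maddah-Ali and Niesen~\cite{MN}, a server fills a number of caches before it knows what the users will request. It later broadcasts one message, which each user combines with cached data to obtain its file. The basic question is how short this message can be for a given cache size.

When each user has its own cache and the caches hold plain copies of library bits, the answer is known. Wan, Tuninetti and Piantanida~\cite{WTP} obtained it through index coding when there are at least as many files as users. Yu, Maddah-Ali and Avestimehr~\cite{YMA} treated any number of files with a genie-aided argument. Krishnan, Natarajan and Lalitha~\cite{KNL} later gave a simplified derivation of the first of these bounds from a general inequality for data exchange.

\subsection{Multi-Access Coded Caching}

In multi-access coded caching, introduced in~\cite{HKD}, each user reads several caches. Muralidhar, Katyal and Rajan~\cite{MKR} considered the \emph{combinatorial topology}, which has $\Lambda$ caches and one user for each set of $\lambda$ caches. They achieved the load $\binom{\Lambda}{t+\lambda}/\binom{\Lambda}{t}$ when each cache holds a fraction $t/\Lambda$ of the library, for integer $t$. Brunero and Elia~\cite{BE, BElong} proved that this scheme, with memory sharing, is optimal under uncoded placement when there are at least as many files as users. Coded placement can do better~\cite{NR}.

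For general $\lambda$, we know of no proof other than that of~\cite{BE, BElong}. The bound of~\cite{KNL} weighs a bit by the number of users who know it, and it is not tight here: for $\Lambda=4$, $\lambda=2$ and one copy of each bit it gives $3/4$, whereas the optimal load is $1$. Recent converses for other topologies~\cite{Yang, WWCC} also go through index coding.

\subsection{Main Contributions}

We prove the theorem of~\cite{BE}, under the same assumptions and without invoking any earlier result on caching or index coding. For a set $\cT$ of caches, let $g(\cT)$ count the users whose caches all have smaller labels than those in $\cT$. Each technical part of the known proof is replaced by an observation about $g$.
\begin{itemize}
\item The proof in~\cite{BE} builds a graph on $\binom{\Lambda}{\lambda}2^{\Lambda-\lambda}$ subfiles, selects a vertex set whose acyclicity is proved in~\cite{BElong}, and applies an index coding bound~\cite{ABK}. We set some bits to zero and note that the broadcast then reveals the \emph{caches} one after another.
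\item The proof in~\cite{BE} counts the demands and permutations in which each subfile occurs, and the achievable load appears after factorials cancel. We count in a single fixed order, where the objects counted by $g$ are in bijection with the transmissions of the scheme. This also explains why the two bounds agree.
\item The proof in~\cite{BE} needs the convexity of a ratio of binomial coefficients, which is also deferred to~\cite{BElong}. We obtain it from inclusion-exclusion for two sets, without manipulating the ratio.
\end{itemize}

The overall plan of bounding, averaging and applying Jensen's inequality is inherited from~\cite{WTP, YMA, BE}. The bits that we leave free are those of the acyclic set in~\cite{BE}. Successive decoding underlies both the acyclic bound~\cite{BBJK} and the virtual user of~\cite{YMA}, cyclic shifts of a demand are used in~\cite{KNL}, and averaging over the orders of a ground set is familiar from Lubell's proof of Sperner's theorem~\cite{Lubell}. Our contribution is the reduction of the argument to the three observations above.

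\subsection{Paper Outline}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:result} states the theorem. Section~\ref{sec:converse} proves the converse. For completeness, Section~\ref{sec:scheme} verifies the scheme of~\cite{MKR}. Closing comments are in Section~\ref{sec:conclusions}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $[0:n]=\{0,\dots,n\}$. A \emph{$j$-set} is a subset of $[\Lambda]$ with $j$ elements. The symbol $\oplus$ is bitwise XOR, and $\binom{n}{k}=0$ for $k>n$.

\section{System Model}\label{sec:model}

A server holds $N$ files $W_1,\dots,W_N$, each of $B$ bits. There are $\Lambda$ caches, labeled $1,\dots,\Lambda$, and each stores at most $MB$ bits, where $0\le M\le N$. Fix $\lambda\in[\Lambda]$. The users are the $K=\binom{\Lambda}{\lambda}$ different $\lambda$-sets, and user $\cU$ reads the caches in $\cU$. Throughout, $N\ge K$.

\begin{definition}[Uncoded Placement]
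An uncoded placement assigns to each of the $NB$ bit positions $b$ of the library a set $\cT_b\subseteq[\Lambda]$, and copies bit $b$ into the caches in $\cT_b$.
\end{definition}

Adding up the sizes of the caches gives
\begin{equation}\label{eq:memory}
  \sum_b |\cT_b| \le \Lambda MB.
\end{equation}

After the placement, a \emph{demand} is announced, in which each user $\cU$ requests a file $W_{d_\cU}$. A scheme has \emph{load} $R$ if, for each demand, the server broadcasts a function of the library with at most $2^{RB}$ possible values, and each user has a decoder that computes its requested file from the broadcast and its caches, whatever the contents of the library. The encoder and the decoders are arbitrary functions. We let $R^\star_{\mathrm{u}}(M)$ be the infimum of the loads over all file sizes and all schemes with uncoded placement.

\section{Main Result}\label{sec:result}

Let $f$ be the function on the real interval $[0,\Lambda]$ that is linear between consecutive integers and satisfies
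\begin{equation}
  f(t)=\frac{\binom{\Lambda}{t+\lambda}}{\binom{\Lambda}{t}}, \qquad t\in[0:\Lambda].
\end{equation}

\begin{theorem}[Brunero and Elia~\cite{BE}]\label{thm:main}
For the combinatorial topology with $\lambda\in[\Lambda]$ and $N\ge\binom{\Lambda}{\lambda}$, the optimal worst-case load under uncoded placement is
\begin{equation}
  R^\star_{\mathrm{u}}(M)=f(\Lambda M/N), \qquad 0\le M\le N.
\end{equation}
That is, it is the piecewise linear curve through the points $(tN/\Lambda,f(t))$ for $t\in[0:\Lambda]$.
\end{theorem}

\begin{proof}
Section~\ref{sec:converse} gives the lower bound and Section~\ref{sec:scheme} gives the upper bound.
\end{proof}

\section{Proof of the Converse Bound}\label{sec:converse}

\subsection{Definition of the Counting Function}

A user $\cU$ \emph{precedes} a set $\cT\subseteq[\Lambda]$ if every element of $\cU$ is smaller than every element of $\cT$. In particular, all users precede the empty set. Let $g(\cT)$ be the number of users that precede $\cT$.

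\begin{lemma}\label{lem:mean}
For $j\in[0:\Lambda]$, the average of $g$ over the $j$-sets is $f(j)$.
\end{lemma}

\begin{proof}
A $(j+\lambda)$-set splits in exactly one way into a user and a $j$-set that it precedes: the user consists of the $\lambda$ smallest elements. Hence the sum of $g$ over the $\binom{\Lambda}{j}$ sets of size $j$ is $\binom{\Lambda}{j+\lambda}$.
\end{proof}

\subsection{Main Proof}

\subsubsection{Reconstructing the Caches}

The first step bounds the load in terms of $g$.

\begin{lemma}\label{lem:bound}
Every scheme with uncoded placement $(\cT_b)$ and load $R$ satisfies
\begin{equation}\label{eq:bound}
  NRB\ge\sum_b g(\cT_b).
\end{equation}
\end{lemma}

\begin{proof}
Fix a demand in which the users request distinct files. Call a bit $b$ \emph{free} if it is requested by a user that precedes $\cT_b$. Let the free bits take arbitrary values, and set all other bits of the library to zero.

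The broadcast now determines the contents of the caches $c=1,\dots,\Lambda$ in turn. Indeed, a free bit in cache $c$ is requested by a user that reads only caches with labels below $c$. These are already determined, so the decoder of that user returns the bit. Once all caches are known, we can run all decoders and obtain every free bit. Different values of the free bits therefore give different broadcasts, so there are at most $RB$ free bits.

Number the users from $1$ to $K$. For $r\in[N]$, consider the demand in which user $k$ requests file $k+r$ modulo $N$; these files are distinct because $K\le N$. Over the $N$ demands, each user requests each file once, so bit $b$ is free in exactly $g(\cT_b)$ of them. Adding the $N$ bounds gives~\eqref{eq:bound}.
\end{proof}

\subsubsection{Relabeling the Caches}

Relabeling the caches by a permutation $\pi$ of $[\Lambda]$ only permutes the users. It thus gives a scheme with the same load and with placement $(\pi(\cT_b))$, to which Lemma~\ref{lem:bound} applies. If $\pi$ is uniformly random, then $\pi(\cT)$ is a uniformly random $|\cT|$-set, and Lemma~\ref{lem:mean} says that
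\begin{equation}\label{eq:mean}
  \mathbb{E}\big[g(\pi(\cT))\big]=f(|\cT|), \qquad \cT\subseteq[\Lambda].
\end{equation}
Taking expectations in~\eqref{eq:bound} for the relabeled scheme, we get
\begin{equation}\label{eq:average}
  R\ge\frac{1}{NB}\sum_b f(|\cT_b|).
\end{equation}

\subsubsection{Lower Bounding the Average}

The same identity~\eqref{eq:mean} gives the shape of $f$.

\begin{lemma}\label{lem:convex}
On $[0,\Lambda]$, $f$ is convex and non-increasing.
\end{lemma}

\begin{proof}
A user that precedes both $\cT$ and $\cT'$ precedes $\cT\cup\cT'$. A user that precedes at least one of them precedes $\cT\cap\cT'$. By inclusion-exclusion,
\begin{equation}
  g(\cT)+g(\cT')\le g(\cT\cup\cT')+g(\cT\cap\cT').
\end{equation}
For $1\le j\le\Lambda-1$, apply this to the images under $\pi$ of two $j$-sets with $j-1$ common elements. By~\eqref{eq:mean}, we get $2f(j)\le f(j+1)+f(j-1)$, so the slopes of $f$ are non-decreasing. The last slope is at most zero, since $f(\Lambda)=0\le f(\Lambda-1)$.
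\end{proof}

By~\eqref{eq:average}, Jensen's inequality and~\eqref{eq:memory},
\begin{equation}
  R\ge f\bigg(\frac{1}{NB}\sum_b|\cT_b|\bigg)\ge f\bigg(\frac{\Lambda M}{N}\bigg),
\end{equation}
which is the converse part of Theorem~\ref{thm:main}.\qed

\subsection{An Example and Two Remarks}

Nothing in this subsection is needed for Theorem~\ref{thm:main}.

\begin{example}[$\Lambda=4$, $\lambda=2$]
In the proof of Lemma~\ref{lem:bound}, caches $1$ and $2$ hold only zeros. The file of user $\{1,2\}$ then reveals cache $3$, and the files of users $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ reveal cache $4$. The nonzero values of $g$ are $g(\emptyset)=6$, $g(\{4\})=3$ and $g(\{3\})=g(\{3,4\})=1$. Averaging over the sets of each size gives the optimal loads $6,1,1/6,0,0$.
\end{example}

\begin{remark}[Decoding Errors]
Suppose that the library bits are independent and uniform, and that for each demand all users decode correctly with probability at least $1-\varepsilon>0$. In Lemma~\ref{lem:bound}, fix the non-free bits at values for which the conditional probability of success is at least $1-\varepsilon$, instead of at zero. If there are $L$ free bits, the reconstruction is correct for at least $(1-\varepsilon)2^L$ of their values, so $2^{RB}\ge(1-\varepsilon)2^L$. The remaining steps give
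\begin{equation}
  R\ge f(\Lambda M/N)-\frac{1}{B}\log_2\frac{1}{1-\varepsilon}.
\end{equation}
Hence no fixed error probability $\varepsilon<1$ improves the tradeoff as $B\to\infty$.
\end{remark}

\begin{remark}[Generalized Topology]
Suppose that each $\ell$-set serves $K_\ell$ users, for $\ell\in[0:\Lambda]$, and that $N$ is at least the total number of users. Write $f_\ell$ for $f$ with $\lambda=\ell$, so that $f_0=1$. Lemma~\ref{lem:bound} and the relabeling are unchanged, and the averages of $g$ are now given by $\sum_\ell K_\ell f_\ell$, which is again convex and non-increasing. Thus $R\ge\sum_\ell K_\ell f_\ell(\Lambda M/N)$ under uncoded placement, which is the converse part of~\cite[Theorem~1]{BElong}.
\end{remark}

\section{Proof of Achievability}\label{sec:scheme}

The following scheme is from~\cite{MKR}. First let $t=\Lambda M/N$ be an integer, and let $B$ be a multiple of $\binom{\Lambda}{t}$. Cut each file $W_n$ into equal parts $W_{n,\cT}$ indexed by the $t$-sets, and copy $W_{n,\cT}$ into the caches in $\cT$. Each cache then holds a fraction $t/\Lambda=M/N$ of the library. For each $(t+\lambda)$-set $\cS$, broadcast
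\begin{equation}\label{eq:xor}
  \bigoplus_{\cU\subseteq\cS,\ |\cU|=\lambda} W_{d_\cU,\,\cS\setminus\cU}.
\end{equation}
These sets $\cS$ are the ones counted in Lemma~\ref{lem:mean}, and the load is $f(t)$.

User $\cU$ lacks $W_{d_\cU,\cT}$ only if $\cT\cap\cU=\emptyset$, and then this part occurs in~\eqref{eq:xor} for $\cS=\cU\cup\cT$. Every other term of that sum belongs to a user $\cU'\ne\cU$. Since $\cU\not\subseteq\cU'$, the set $\cS\setminus\cU'$ contains a cache of $\cU$. So user $\cU$ knows all other terms and recovers the missing part.

Now let $\Lambda M/N=t+\theta$, with $t$ an integer and $0<\theta<1$. For a positive integer $m$, take $B=m\binom{\Lambda}{t}\binom{\Lambda}{t+1}$ and $\theta_m=\lfloor\theta m\rfloor/m$. Use the scheme with parameter $t+1$ on a fraction $\theta_m$ of each file, and the scheme with parameter $t$ on the rest. The memory constraint holds because $\theta_m\le\theta$, and the load $f(t+\theta_m)$ tends to $f(t+\theta)$ as $m\to\infty$. Hence $R^\star_{\mathrm{u}}(M)\le f(\Lambda M/N)$ for all $M\in[0,N]$.\qed

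\section{Conclusions}\label{sec:conclusions}

We gave an elementary proof of the Brunero--Elia tradeoff for the combinatorial topology with uncoded placement and $N\ge K$. The lower bound, its value and its convexity all come from counting the users that precede a set of caches. The bound meets the scheme of~\cite{MKR} because both count the sets of $t+\lambda$ caches. Each such set labels one transmission, and it splits in exactly one way into a user followed by the caches that store a part of that user's file.

\end{document}
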